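# The Service Fulfillment Risk Index under Time-Dependent Travel Times and Wasserstein Ambiguity of Any Order

Claude

*Autonomous unpublished manuscript*

Zhang, Zhang, Lim, and Sim (2021) evaluate the *service fulfillment risk index* (SRI) of a customer on a given route in closed form, assuming time-independent travel times and a type-1 Wasserstein ball. We remove both assumptions. Travel times may be continuous piecewise affine functions of the departure time with the first-in-first-out property. The ball may have any order $r\in[1,\infty]$, and its ground metric is an $\ell_p$ norm, across arcs, of the largest deviation over time. Writing the delay as a maximum of concave functions, as standard reformulations require, can then take exponentially many terms. We prove that the latest arrival time, as a function of the perturbation size, nevertheless has fewer than $3M$ explicit pieces, where $M$ counts the route's time grid points. This reduces the SRI exactly to a convex minimization over one scalar. If $p\in\{1,r,\infty\}$, if $r=\infty$, or if travel times are time-independent, then the SRI under $N$ scenarios is computed exactly in $\mathcal O(NM+N\log N)$ real-number operations per customer. The other cases are solved to any relative tolerance in the radius. We also characterize when the earlier type-1 formula remains valid, and we show that evaluation is NP-hard for a simple norm outside the $\ell_p$ family.

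*Key words:* vehicle routing, time-dependent travel times, Service Fulfillment Risk Index, distributionally robust optimization

## 1. Introduction

A vehicle that loses a few minutes early in its route may enter a later road during the rush hour and lose much more. It may also lose nothing, because it would have waited for a time window to open. A measure of lateness risk for urban routing should capture both effects, and it must be cheap to evaluate because routing algorithms examine many routes.

Zhang et al. (2021) introduce the SRI and protect it against sampling error with a type-1 Wasserstein ball. Their main result (Theorem 3 there) expresses the SRI through the sorted empirical delays. The derivation relies on the convexity of the delay in the travel times, and they leave time-dependent travel times for future work. Time dependence destroys that convexity. This paper gives an exact evaluation that does not need it.

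### Related literature

The SRI descends from the riskiness indices used for routing by Jaillet et al. (2016) and Zhang et al. (2019). Zhang et al. (2024) generalize these criteria and develop exact routing algorithms. In *deterministic* time-dependent routing, piecewise affine first-in-first-out (FIFO) travel times are standard (Ichoua et al. 2003). Omer and Poss (2019) use a recursion over a waiting budget to find shortest paths in time-dependent networks.

In *distributionally robust* optimization, Wasserstein duality holds for very general losses (Blanchet and Murthy 2019, Gao and Kleywegt 2023), but it leaves a global maximization for every scenario. Closed forms for higher orders are known for special losses, such as the Conditional Value-at-Risk (CVaR) of a linear function (Kuhn et al. 2025). The convex programs of Mohajerin Esfahani and Kuhn (2018) require the loss to be an explicit maximum of concave functions. So does the recent algorithm of Chen et al. (2026), which approximates the worst-case expectation by allocating the transport budget among scenarios. In our setting such a representation can be exponentially long (Proposition 2). Chu (2026) bounds the Wasserstein risk of general losses through their univariate growth functions. We also use a growth function, and we compute it exactly.

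Two algorithmic ideas are borrowed. The first is to propagate piecewise value functions along a chain by envelope computations (Felzenszwalb and Huttenlocher 2012, Kolmogorov et al. 2016). The second is parametric search (Megiddo 1983, Cole 1987).

### Contributions

All results concern a given route in the model of Sections 2 and 3.

1. **A linear-size worst-case arrival curve:** For every $p\in[1,\infty]$, the latest arrival time under a bounded perturbation has at most $3M-2$ explicit pieces (Theorem 1).

2. **An exact formula for every order:** The SRI is the minimum of a convex function of one multiplier, built from these pieces (Theorem 2). The formula of Zhang et al. (2021) is a special case, and for $r=1$ we determine when it survives time dependence (Theorem 3).

3. **Near-linear evaluation:** If $p\in\{1,r,\infty\}$ or travel times are time-independent, then the optimal multiplier is found exactly in $\mathcal O(NM+N\log N)$ operations. Otherwise we give an approximation with logarithmic dependence on the tolerance in the radius (Theorem 4).

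4. **A limit on further generalization:** Replacing the $\ell_p$ norm by a maximum of two partial $\ell_1$ norms makes evaluation NP-hard, even with one scenario (Proposition 2).

### Overview

Section 2 describes the route, and Section 3 describes the criterion and the ambiguity set. Section 4 derives the formula, Section 5 gives the algorithm, and Section 6 concludes. All proofs are in the electronic companion that follows the references.

### Notation

Boldface letters denote vectors, a tilde marks a random quantity, $(x)^+=\max\{x,0\}$, and $\min\emptyset=+\infty$. The conjugate exponents of $p$ and $r$ are $q$ and $\sigma$, so $1/p+1/q=1/r+1/\sigma=1$.

Running times count exact real-number *operations*. These are arithmetic, comparisons, powers, and the solution of three kinds of constant-size scalar equations, which are listed in Section 5.

## 2. Formulation of the Time-Dependent Route

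Each arc $a$ has a time grid $0=T_{a1}<\dots<T_{am_a}$. A vector $\boldsymbol z=(z_{ai})$ specifies the travel time, including service, for a departure at each grid point. The *profile* $z_a(t)$ interpolates these values linearly and is constant after $T_{am_a}$. For lower bounds $\underline{\boldsymbol z}\ge\boldsymbol 0$, the support set is the polyhedron

$$\mathcal W=\{\boldsymbol z\ge\underline{\boldsymbol z}\mid t+z_a(t)\text{ is nondecreasing in }t\text{ for every }a\}.$$

The monotonicity condition is the FIFO property. For $p\in[1,\infty]$ we use the norm

$$\|\boldsymbol z\|=\big\|(\max\nolimits_i|z_{ai}|)_a\big\|_p. \tag{1}$$

Travel times are *time-independent* if every $m_a=1$. In that case $\mathcal W$ and (1) are the support set and norm of Zhang et al. (2021).

Fix a route and a customer on it. Number the nodes from the depot to that customer by $0,1,\dots,\kappa$, and let arc $j$ join nodes $j-1$ and $j$. Node $j$ has earliest service time $\underline\tau_j\ge0$, with $\underline\tau_0=0$. The customer has a finite deadline $\overline\tau\ge\underline\tau_\kappa$. Starting from $t_0=0$, the arrival times, service start times, and delay are

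$$s_j=t_{j-1}+z_j(t_{j-1}),\qquad t_j=\max\{s_j,\underline\tau_j\},\qquad \xi(\boldsymbol z)=t_\kappa-\overline\tau.$$

We put $M_j=m_1+\dots+m_j$, $M=M_\kappa$, and $\lambda_0=\kappa^{1/q}$.

## 3. Service Fulfillment Risk Index

Let $\mathbb P^\dagger$ be the uniform distribution on observations $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_N\in\mathcal W$. The ambiguity set $\mathcal F_r(\theta)$ consists of the distributions on $\mathcal W$ that can be coupled with $\mathbb P^\dagger$ so that $\mathbb E\|\tilde{\boldsymbol z}-\tilde{\boldsymbol z}^\dagger\|^r\le\theta^r$. For $r=\infty$ the requirement is $\|\tilde{\boldsymbol z}-\tilde{\boldsymbol z}^\dagger\|\le\theta$ almost surely. We take the representation in Theorem 1 of Zhang et al. (2021) as the definition of the criterion.

**Definition 1 (SRI)** *For a service level $\gamma\in[0,1)$, the customer's SRI is*

$$\rho(\theta)=\min\Big\{\alpha\ge0\ \Big|\ \sup_{\mathbb P\in\mathcal F_r(\theta)}\mathbb E_{\mathbb P}[(\xi(\tilde{\boldsymbol z})+\alpha)^+]\le(1-\gamma)\alpha\Big\}. \tag{2}$$

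Put $K=(1-\gamma)N$ and $\nu=\lceil K\rceil-1$. For $\boldsymbol y\in\mathbb R^N$, let $y_{(1)}\ge\dots\ge y_{(N)}$ be its sorted entries and let $S_i$ be the sum of the first $i$ of them. For $\beta\ge0$, define

$$U(\boldsymbol y,\beta)=\max_{0\le i\le\nu}\frac{\beta+S_i}{K-i},\qquad G(\boldsymbol y,\beta)=\beta+S_\nu+(K-\nu)y_{(\nu+1)},$$

$$\Psi(\boldsymbol y,\beta)=\begin{cases}U(\boldsymbol y,\beta)&\text{if }G(\boldsymbol y,\beta)\le0,\\+\infty&\text{otherwise.}\end{cases}$$

Here $(G-\beta)/K$ is the empirical CVaR of $\boldsymbol y$. With $\hat\xi_\omega=\xi(\hat{\boldsymbol z}_\omega)$, the main theorem of Zhang et al. (2021) states that, for $r=1$ and time-independent travel times,

$$\rho(\theta)=\Psi(\hat{\boldsymbol\xi},N\lambda_0\theta). \tag{3}$$

The identity in the next lemma is essentially theirs. We give a short proof and remove the need for sorting.

**Lemma 1** *We have*

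$$\Psi(\boldsymbol y,\beta)=\min\Big\{\alpha\ge0\ \Big|\ \beta+\sum_\omega(y_\omega+\alpha)^+\le K\alpha\Big\}.$$

*The functions $U$, $G$, and $\Psi$ are convex and nondecreasing, and each can be evaluated in $\mathcal O(N)$ operations.*

*Proof:* Given in EC.1.1.

## 4. Evaluating the SRI in Closed Form

We first ask how late the vehicle can be if one observation is perturbed by at most $u$. In scenario $\omega$, an arrival at node $j-1$ at time $s\ge0$ leads to an arrival at node $j$ at time

$$F_{\omega j}(s)=\max\{s,\underline\tau_{j-1}\}+\hat z_{\omega j}(\max\{s,\underline\tau_{j-1}\}).$$

This function is continuous, nondecreasing, and piecewise affine, with at most $m_j$ breakpoints in $(0,\infty)$. For added travel times $\boldsymbol\delta\ge\boldsymbol0$, set $s_{\omega0}(\boldsymbol\delta)=0$ and

$$s_{\omega j}(\boldsymbol\delta)=F_{\omega j}(s_{\omega,j-1}(\boldsymbol\delta))+\delta_j.$$

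The *worst-case arrival curve* and the resulting delay are

$$R_{\omega j}(u)=\max_{\boldsymbol\delta\ge\boldsymbol0,\ \|\boldsymbol\delta\|_p\le u}s_{\omega j}(\boldsymbol\delta),\qquad g_\omega(u)=\max\{R_{\omega\kappa}(u),\underline\tau_\kappa\}-\overline\tau.$$

**Proposition 1** *For $u\ge0$,*

$$g_\omega(u)=\max\{\xi(\boldsymbol z)\mid\boldsymbol z\in\mathcal W,\ \|\boldsymbol z-\hat{\boldsymbol z}_\omega\|\le u\}.$$

*Moreover, $g_\omega(u)-\lambda_0u$ is bounded on $[0,\infty)$.*

*Proof:* Given in EC.1.2.

A *piece* is a function

$$u\mapsto D+L(u^p-C)^{1/p} \tag{4}$$

on a closed interval $I\subseteq[0,\infty)$ of positive length, where $L\ge0$ and $0\le C\le(\min I)^p$. For $p\in\{1,\infty\}$ we require $C=0$ and read (4) as $D+Lu$.

**Theorem 1** *For every $p\in[1,\infty]$, the curve $R_{\omega j}$ is continuous and strictly increasing, and it consists of at most $3M_j-2$ pieces. These can be computed from the pieces of $R_{\omega,j-1}$ in $\mathcal O(M_j)$ operations. If travel times are time-independent, then every piece has $C=0$.*

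*Proof:* Given in EC.1.3.

For $1<p<\infty$, the constant $C$ is budget spent on pushing the vehicle to a breakpoint upstream, and $L$ measures how strongly the remaining budget is amplified. A direct count allows the number of pieces to multiply at every arc. The proof shows that optimizing over the newest arc removes all concave kinks, so the number grows only by a constant for each breakpoint of the next profile.

### The closed-form evaluation

Let $r<\infty$. Put $\Lambda=[\lambda_0,\infty)$ if $r=1$ and $\Lambda=(0,\infty)$ if $r>1$. For the $k$th piece $(D,L,C,I)$ of $R_{\omega\kappa}$ and for $\lambda\in\Lambda$, define

$$\phi_{\omega k}(\lambda)=\sup_{u\in I}\{D+L(u^p-C)^{1/p}-\lambda u^r\}. \tag{5}$$

The objective is concave in $u$. If $r=1$ and $\lambda\le L$, then it is nondecreasing, and the supremum is its value or limit at the right end of $I$. Otherwise a maximizer is the projection onto $I$ of the point $u^\circ$ in Table 1, which is obtained by differentiation.

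**Table 1** Solution of (5)

| Case | Unconstrained maximizer $u^\circ$ | Value when $u^\circ\in I$ |
|---|---|---|
| $r=1$, $\lambda>L$, $C=0$ | $0$ | $D$ |
| $r=1$, $\lambda>L$, $C>0$ | $\big(C/(1-(L/\lambda)^q)\big)^{1/p}$ | $D-C^{1/p}(\lambda^q-L^q)^{1/q}$ |
| $r>1$, with $C=0$ or $r=p$ | $\big(C+(L/(r\lambda))^\sigma\big)^{1/r}$ | $D-\lambda C+L^\sigma(r\lambda)^{1-\sigma}/\sigma$ |
| $r>1$, $C>0$, $r\ne p$ | unique root of $L(1-C/u^p)^{-1/q}=r\lambda u^{r-1}$ | objective at $u^\circ$ |

The *adjusted delay* of scenario $\omega$ is the following maximum of fewer than $3M$ terms:

$$h_\omega(\lambda)=\max\Big\{\underline\tau_\kappa,\ \max_k\phi_{\omega k}(\lambda)\Big\}-\overline\tau. \tag{6}$$

Our main result applies $\Psi$ to these adjusted delays.

**Theorem 2** *Let $p\in[1,\infty]$ and $\gamma\in[0,1)$. If $1\le r<\infty$ and $\theta>0$, then*

$$\rho(\theta)=\min_{\lambda\in\Lambda}\Psi\big(\boldsymbol h(\lambda),N\lambda\theta^r\big), \tag{7}$$

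*and the function being minimized is convex. If $r=\infty$ or $\theta=0$, then $\rho(\theta)=\Psi(\boldsymbol g(\theta),0)$.*

*Proof:* Given in EC.1.4.

The multiplier comes from standard Wasserstein duality. The new ingredient is Theorem 1, which solves the nonconvex inner maximization for all multipliers at once.

### Case of the type-1 Wasserstein metric

**Theorem 3** *Let $r=1$ and $\theta>0$. The right-hand side of (3) never exceeds $\rho(\theta)$. It equals $\rho(\theta)$ for all service levels and deadlines if and only if*

$$g_\omega(u)\le g_\omega(0)+\lambda_0u\qquad\text{for all }\omega\text{ and all }u\ge0. \tag{8}$$

*Condition (8) holds if every observed profile on the route is nonincreasing, and in particular if travel times are time-independent.*

*Proof:* Given in EC.1.5.

When (8) fails, the earlier formula can accept a route whose SRI is infinite.

**Example 1** Let $p=r=N=1$, $\gamma=0$, and $\overline\tau=60$, with all earliest times zero. The first of two arcs takes 30 minutes. The second takes 20 minutes for departures up to time 30, and its travel time rises linearly to 50 minutes at time 40. Then $R_{12}(u)=\min\{50+4u,\,80+u\}$ and $h_1(\lambda)=\max\{-10,\,30-10\lambda\}$. Theorem 2 gives $\rho(\theta)=30\theta/(10-\theta)$ for $\theta\le2.5$ and $\rho(\theta)=+\infty$ for $\theta>2.5$. Formula (3), used outside its assumptions, would give $\theta$ for every $\theta\le10$.

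## 5. Exact Algorithm

It remains to find the multiplier in (7). Call $c_0+c_1\lambda+c_2\lambda^{1-\sigma}$ a *trinomial*, with the last term absent when $r=1$. A trinomial is affine, strictly convex, or strictly concave. Hence it has at most two positive zeros unless it vanishes identically.

When $p\in\{1,r,\infty\}$ or travel times are time-independent, Table 1 shows that each $h_\omega$ is piecewise trinomial. Algorithm 1 shrinks an interval $J$ around an optimal multiplier until only two trinomials matter.

---

**Algorithm 1** Exact evaluation of the SRI

1. Compute the breakpoints of $h_1,\dots,h_N$, and set $J:=\Lambda$.
2. Shrink $J$ until each $h_\omega$ is a single trinomial on $J$.
3. Shrink $J$ until the order of $h_1,\dots,h_N$ is fixed on $J$.
4. Shrink $J$ until the maximizing index in $U$ is fixed on $J$.
5. Minimize the trinomial $U$ over $J$ subject to the trinomial constraint $G\le0$.

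---

**Theorem 4** *Let $1\le r<\infty$ and $\theta>0$, and suppose the curves $R_{\omega\kappa}$ are given.*

(i) *If $p\in\{1,r,\infty\}$ or travel times are time-independent, then $\rho(\theta)$ can be computed exactly in $\mathcal O(NM+N\log N)$ operations.*

(ii) *Let $p\in[1,\infty]$ and $\varepsilon\in(0,1)$. If $\theta>\overline\tau$, then $\rho(\theta)=+\infty$. Otherwise a value $V\in[0,+\infty]$ with $\rho(\theta)\le V\le\rho((1+\varepsilon)\theta)$ can be computed in*

$$\mathcal O\Big(NM\log\big(2+\varepsilon^{-1}\log(2\overline\tau/\theta)\big)\Big)$$

*operations.*

*Proof:* Given in EC.1.6.

By Theorem 1, passing from one customer's curves to the next takes $\mathcal O(NM)$ operations. When a route is processed in order, these bounds therefore cover the full cost per customer. For $r=\infty$, Theorem 2 and Lemma 1 give the exact value in $\mathcal O(NM)$ operations for every $p$.

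The scalar equations counted as operations are the equality of two pieces, the vanishing of a trinomial, and the equation in the last row of Table 1. Each has at most two isolated roots, and the third is used only in part (ii). For $r=1$ and $p\in\{1,\infty\}$, the exact evaluation needs only arithmetic and comparisons. For $r=2$ and $p\in\{1,2,\infty\}$, it needs square roots as well.

### The role of the norm

The next result shows that the linear bound of Theorem 1 cannot be obtained by listing concave pieces of the delay. It also shows that tractability depends on the choice of norm.

**Proposition 2**

(i) *For every $n$ there is a route with $2n+1$ arcs, each with at most six grid points, whose delay is not a maximum of fewer than $2^n$ concave functions on $\mathcal W$.*

(ii) *Replace the $\ell_p$ norm in (1) by*

$$\|\boldsymbol\delta\|_\circ=\max\Big\{\sum_{j\text{ odd}}|\delta_j|,\ \sum_{j\text{ even}}|\delta_j|\Big\}.$$

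*Then, for every fixed $r\in[1,\infty]$, deciding whether $\rho(\theta)=+\infty$ is NP-hard, even for $N=1$ and $\gamma=0$.*

*Proof:* Given in EC.1.7.

## 6. Conclusion and Future Research

The SRI has an exact formula under piecewise affine FIFO travel times, for every Wasserstein order and every norm (1). Convexity of the delay is not needed, because the worst-case arrival curve has linear size without it. A customer's SRI still depends only on the partial route leading to that customer. The route-based cuts and the trie of Zhang et al. (2021) can therefore use the new evaluation, although we have not tested this numerically.

Two questions remain open. For time-dependent travel times with finite $r$ and $p\notin\{1,r,\infty\}$, formula (7) is exact, but we solve its scalar minimization only to a tolerance. We also have not treated support sets with upper bounds on travel times.

## References

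Ajtai, M., J. Komlós, E. Szemerédi. 1983. Sorting in $c\log n$ parallel steps. *Combinatorica* **3**(1) 1–19.

Blanchet, J., K. Murthy. 2019. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research* **44**(2) 565–600.

Blum, M., R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan. 1973. Time bounds for selection. *Journal of Computer and System Sciences* **7**(4) 448–461.

Chen, G., S. Fattahi, S. Shafiee. 2026. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075.

Chu, H. T. M. 2026. Concave certificates: Geometric framework for distributionally robust risk and complexity analysis. arXiv:2601.01311.

Cole, R. 1987. Slowing down sorting networks to obtain faster sorting algorithms. *Journal of the ACM* **34**(1) 200–208.

Felzenszwalb, P. F., D. P. Huttenlocher. 2012. Distance transforms of sampled functions. *Theory of Computing* **8** 415–428.

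Gao, R., A. J. Kleywegt. 2023. Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research* **48**(2) 603–655.

Ichoua, S., M. Gendreau, J.-Y. Potvin. 2003. Vehicle dispatching with time-dependent travel times. *European Journal of Operational Research* **144**(2) 379–396.

Jaillet, P., J. Qi, M. Sim. 2016. Routing optimization under uncertainty. *Operations Research* **64**(1) 186–200.

Karp, R. M. 1972. Reducibility among combinatorial problems. *Complexity of Computer Computations*. Plenum, 85–103.

Kolmogorov, V., T. Pock, M. Rolínek. 2016. Total variation on a tree. *SIAM Journal on Imaging Sciences* **9**(2) 605–636.

Kuhn, D., S. Shafiee, W. Wiesemann. 2025. Distributionally robust optimization. *Acta Numerica* **34**. arXiv:2411.02549.

Megiddo, N. 1983. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM* **30**(4) 852–865.

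Mohajerin Esfahani, P., D. Kuhn. 2018. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming* **171** 115–166.

Omer, J., M. Poss. 2019. A polynomial algorithm for minimizing travel time in time-dependent networks with waits. Preprint, *Optimization Online*.

Zhang, Y., R. Baldacci, M. Sim, J. Tang. 2019. Routing optimization with time windows under uncertainty. *Mathematical Programming* **175** 263–305.

Zhang, Y., Z. Zhang, A. Lim, M. Sim. 2021. Robust data-driven vehicle routing with time windows. *Operations Research* **69**(2) 469–485.

Zhang, Z., Y. Zhang, R. Baldacci. 2024. Generalized riskiness index in vehicle routing under uncertain travel times: Formulations, properties, and exact solution framework. *Transportation Science*. doi:10.1287/trsc.2023.0345.

# Electronic Companion

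## EC.1. Proofs of Analytical Results

### EC.1.1. Proof of Lemma 1

Since $\sum_\omega(y_\omega+\alpha)^+=\max_{0\le i\le N}(S_i+i\alpha)$, the constraint in the lemma is equivalent to

$$\beta+S_i\le(K-i)\alpha\qquad\text{for }i=0,\dots,N. \tag{EC.1}$$

The inequalities with $i\le\nu$ say that $\alpha\ge U$, and $U\ge\beta/K\ge0$. Because $0<K-\nu\le1$, every real $\alpha$ satisfies

$$\beta+\sum_\omega(y_\omega+\alpha)^+-K\alpha\ \ge\ \beta+S_\nu+\nu\alpha+(K-\nu)(y_{(\nu+1)}+\alpha)-K\alpha=G,$$

with equality at $\alpha_0=-y_{(\nu+1)}$. If $G>0$, no $\alpha$ is feasible. If $G\le0$, then $\alpha_0$ satisfies (EC.1), so $U\le\alpha_0$ and $y_{(i)}+U\le0$ for $i>\nu$. At $\alpha=U$, the inequalities with $i>\nu$ therefore follow from the one with $i=\nu$. This proves the identity.

Each $S_i$ is convex and nondecreasing in $\boldsymbol y$, and $G-\beta$ is a convex combination of $S_\nu$ and $S_{\nu+1}$. Hence $U$, $G$, and $\Psi$ are convex and nondecreasing.

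For the running time, put

$$\psi_i=\frac{\beta+S_i}{K-i},\qquad\Delta_i=\beta+S_i+(K-i)y_{(i+1)}\qquad(0\le i\le\nu). \tag{EC.2}$$

For $i<\nu$, the difference $\psi_{i+1}-\psi_i$ has the sign of $\Delta_i$, and

$$\Delta_{i+1}-\Delta_i=(K-i-1)(y_{(i+2)}-y_{(i+1)})\le0.$$

Thus $U=\psi_{i^*}$, where $i^*$ is the first $i<\nu$ with $\Delta_i\le0$, or $i^*=\nu$ if there is none.

One linear-time selection (Blum et al. 1973) gives $G=\Delta_\nu$ and isolates the $\nu+1$ largest entries. We then find $i^*$ by bisection on $i$. Each step selects among the entries whose ranks remain in the search range and keeps the sum of the entries ranked above that range. The ranges halve, so the total work is $\mathcal O(N)$. ∎

### EC.1.2. Proof of Proposition 1

Given $\boldsymbol z\in\mathcal W$, put $\delta_j=\max_i|z_{ji}-\hat z_{\omega ji}|$. Then $\|\boldsymbol\delta\|_p\le\|\boldsymbol z-\hat{\boldsymbol z}_\omega\|$ and $z_j(t)\le\hat z_{\omega j}(t)+\delta_j$ for all $t$. The arrival times under $\boldsymbol z$ thus satisfy $s_j\le F_{\omega j}(s_{j-1})+\delta_j$, where $s_0=0$. Since $F_{\omega j}$ is nondecreasing, induction gives

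$$s_j\le s_{\omega j}(\boldsymbol\delta). \tag{EC.3}$$

Conversely, given $\boldsymbol\delta\ge\boldsymbol0$, raise every grid value of $\hat{\boldsymbol z}_\omega$ on arc $j$ by $\delta_j$. The resulting point lies in $\mathcal W$, is at distance $\|\boldsymbol\delta\|_p$ from $\hat{\boldsymbol z}_\omega$, and attains equality in (EC.3). This proves the first claim.

Each $F_{\omega j}(s)-s$ is bounded on $[0,\infty)$, so $s_{\omega\kappa}(\boldsymbol\delta)-\sum_j\delta_j$ is bounded. By Hölder's inequality, the maximum of $\sum_j\delta_j$ subject to $\|\boldsymbol\delta\|_p\le u$ is $\lambda_0u$. This proves the second claim. ∎

### EC.1.3. Proof of Theorem 1

We use a standard envelope procedure (cf. Felzenszwalb and Huttenlocher 2012). A subset of an interval $X$ is an *upper set* if it contains all points of $X$ to the right of any of its points.

**Lemma EC.1** *Let $f_1,\dots,f_n:X\to\mathbb R\cup\{-\infty\}$, with $f_1$ finite. Suppose that, for all $k<l$, the set*

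$$E_{kl}=\{x\in X\mid f_l(x)\ge f_k(x),\ f_l(x)>-\infty\}$$

*is an upper set computable in $\mathcal O(1)$ operations. Let $X_k$ be the set on which $k$ is the largest maximizing index. Then $X_1,\dots,X_n$ are consecutive, possibly empty intervals, and they can be computed in $\mathcal O(n)$ operations.*

*Proof:* The hypothesis makes the largest maximizing index nondecreasing in $x$. Insert the functions in order, keeping the nonempty $X_k$ on a stack. To insert $f_l$, pop the top interval $X_k$ while $X_k\subseteq E_{kl}$. Then remove $E_{kl}$ from the remaining top interval $X_k$, if there is one. By monotonicity no earlier interval changes, and the removed points form $X_l$. Each index is pushed and popped at most once. ∎

We now drop the subscript $\omega$. The curve $R_j(u)$ is the maximum of $s_j(u\boldsymbol\delta)$ over a fixed compact set, so it is continuous. It is strictly increasing because additional budget can be added to $\delta_j$.

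Let $n_j$ be the number of pieces of $R_j$. As $R_1(u)=F_1(0)+u$, we have $n_1=1\le3m_1-2$. It suffices to show, for $j\ge2$, that $n_j\le n_{j-1}+2m_j+1$ and that the update takes $\mathcal O(n_{j-1}+m_j)$ operations.

Put $Q_j(c)=R_j(c^{1/p})$ for $p<\infty$ and $Q_j=R_j$ for $p=\infty$. Let $H=F_j\circ Q_{j-1}$. Since $Q_{j-1}$ is strictly increasing, it meets each breakpoint of $F_j$ at most once. A nondecreasing affine function of a piece is again a piece. One scan therefore represents $H$ by at most $n_{j-1}+m_j$ pieces. Monotonicity of $F_j$ gives, for $p<\infty$,

$$Q_j(c)=\max_{0\le x\le c}\{H(x)+(c-x)^{1/p}\}. \tag{EC.4}$$

*Case 1: $p=\infty$.* Here $Q_j(c)=H(c)+c$, and the claims follow.

*Case 2: $p=1$.* By (EC.4), $Q_j(c)-c$ is the running maximum of $H(x)-x$, which one scan computes. Each increasing piece of $H(x)-x$ contributes at most one increasing piece to the running maximum. Each maximal flat stretch begins at the left end of a nonincreasing piece of $H(x)-x$. Hence $n_j\le n_{j-1}+m_j$.

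*Case 3: $1<p<\infty$.* Call a point a *concave kink* of a function if the left derivative there exceeds the right derivative. We add to the induction the claim that $Q_j$ has no concave kink in $(0,\infty)$. This is true for $Q_1$.

*Step 1: Solve (EC.4) on one piece.* Suppose $H(x)=D+L(x-C)^{1/p}$ on $I_k=[e_k,e_{k+1}]$, where $e_1=0$ and the last interval is unbounded. Let $f_k(c)$ be the maximum in (EC.4) restricted to $x\in I_k$, with $f_k(c)=-\infty$ for $c<e_k$.

For $c\ge e_k$, the concave function $L(x-C)^{1/p}+(c-x)^{1/p}$ on $[C,c]$ is maximized at $C+(c-C)L^q/(1+L^q)$. Let $x_k(c)$ be the projection of this point onto $I_k$. Then $x_k(c)\le c$, the map $x_k$ is nondecreasing, and

$$f_k(c)=\begin{cases}H(e_k)+(c-e_k)^{1/p}&\text{if }x_k(c)=e_k,\\ D+(1+L^q)^{1/q}(c-C)^{1/p}&\text{if }e_k<x_k(c)<e_{k+1},\\ H(e_{k+1})+(c-e_{k+1})^{1/p}&\text{if }x_k(c)=e_{k+1}.\end{cases} \tag{EC.5}$$

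With $c=u^p$, each line has the form (4).

*Step 2: Compute the envelope $Q_j=\max_kf_k$.* Let $k<l$ and $c'>c\ge e_l$, and suppose $f_l(c)\ge f_k(c)$. Put $x=x_k(c')$ and $x'=x_l(c)$, so that $x\le x'\le c$. We have

$$H(x')+(c-x')^{1/p}\ge H(x)+(c-x)^{1/p}.$$

Concavity of the $p$th root gives

$$(c'-x')^{1/p}-(c-x')^{1/p}\ge(c'-x)^{1/p}-(c-x)^{1/p}.$$

Adding the two inequalities yields $f_l(c')\ge f_k(c')$. Thus $E_{kl}$ is an upper set.

Two pieces have equal derivatives where $L^q(c-C')=(L')^q(c-C)$, which is a linear equation in $c$. By Rolle's theorem, pieces that do not coincide meet at most twice. So (EC.5) determines $E_{kl}$ in $\mathcal O(1)$ operations, and Lemma EC.1 computes $Q_j$ in linear time.

*Step 3: Count the pieces.* The third line of (EC.5) never applies on $X_k$, since it implies $f_{k+1}(c)\ge f_k(c)$. The second line contributes at most one piece for each $k$, and hence at most $n_{j-1}+m_j$ pieces in total. Intervals of length zero can be discarded by continuity.

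Suppose the first line applies on a subinterval of $X_k$ of positive length, and $e_k>0$. For every $c>e_k$ in that subinterval, $e_k$ is an interior maximizer in (EC.4). Therefore

$$H'_+(e_k)\le\tfrac1p(c-e_k)^{-1/q}\le H'_-(e_k).$$

The middle term takes more than one value, so $e_k$ is a concave kink of $H$. By induction $Q_{j-1}$ has no concave kink, and a nondecreasing affine map cannot create one. Hence $Q_{j-1}(e_k)$ is a breakpoint of $F_j$, which happens for at most $m_j$ indices $k$. Counting $e_1=0$ as well, we obtain $n_j\le n_{j-1}+2m_j+1$.

*Step 4: Exclude concave kinks.* Fix $c>0$. The left derivative of $H$ at $c$ is finite, whereas the $p$th root has infinite slope at zero. Any maximizer $x$ in (EC.4) therefore satisfies $x<c$. Near $c$, the differentiable function $c'\mapsto H(x)+(c'-x)^{1/p}$ lies below $Q_j$, and the two agree at $c$. So $c$ is not a concave kink of $Q_j$. This completes the induction.

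Finally, for time-independent travel times, unrolling the recursion and applying Hölder's inequality gives

$$R_j(u)=\max_{0\le k<j}\Big\{\underline\tau_k+\sum_{i=k+1}^j\hat z_i+(j-k)^{1/q}u\Big\},$$

which is piecewise affine. Every piece of $R_j$ has $L>0$, and a piece with $L>0$ and $C>0$ is strictly concave. Hence $C=0$. ∎

### EC.1.4. Proof of Theorem 2

If $r=\infty$ or $\theta=0$, then each observation can be moved separately by at most $\theta$. By Proposition 1, the supremum in (2) equals $N^{-1}\sum_\omega(g_\omega(\theta)+\alpha)^+$. Lemma 1 gives the result.

Let $r<\infty$ and $\theta>0$. We use the following case of strong duality (Blanchet and Murthy 2019, Thm. 1; Gao and Kleywegt 2023, Thm. 1). For every continuous $f\ge0$ on the closed set $\mathcal W$,

$$\sup_{\mathbb P\in\mathcal F_r(\theta)}\mathbb E_{\mathbb P}[f]=\inf_{\lambda\ge0}\Big\{\lambda\theta^r+\frac1N\sum_\omega\sup_{\boldsymbol z\in\mathcal W}\big(f(\boldsymbol z)-\lambda\|\boldsymbol z-\hat{\boldsymbol z}_\omega\|^r\big)\Big\}. \tag{EC.6}$$

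Extend (5) and (6) to all $\lambda\ge0$. Theorem 1 and Proposition 1 give

$$h_\omega(\lambda)=\sup_{u\ge0}\{g_\omega(u)-\lambda u^r\}=\sup_{\boldsymbol z\in\mathcal W}\{\xi(\boldsymbol z)-\lambda\|\boldsymbol z-\hat{\boldsymbol z}_\omega\|^r\}. \tag{EC.7}$$

Thus $h_\omega$ is convex, nonincreasing, lower semicontinuous, and at least $\hat\xi_\omega$. Because $g_\omega(u)-\lambda_0u$ is bounded, $h_\omega$ is finite exactly on $\Lambda$. It is therefore continuous on $\Lambda$, and for $r>1$ it tends to $+\infty$ as $\lambda\downarrow0$.

For $f=(\xi+\alpha)^+$, the inner supremum in (EC.6) is $(h_\omega(\lambda)+\alpha)^+$. The resulting objective is lower semicontinuous and at least $\lambda\theta^r$, so its infimum is attained in $\Lambda$. Hence $\alpha\ge0$ is feasible in (2) if and only if some $\lambda\in\Lambda$ satisfies

$$N\lambda\theta^r+\sum_\omega(h_\omega(\lambda)+\alpha)^+\le K\alpha.$$

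Lemma 1 now yields (7) with an infimum, together with the convexity of its objective.

For attainment, write $G(\lambda)$ and $U(\lambda)$ for the values of $G$ and $U$ at $(\boldsymbol h(\lambda),N\lambda\theta^r)$. Both are convex and continuous on $\Lambda$. Moreover, $G(\lambda)\to\infty$ as $\lambda\to\infty$, and also as $\lambda\downarrow0$ when $r>1$. The minimizers of $G^+$ therefore form a nonempty compact interval. Let $\lambda^*$ be the smallest minimizer of $U$ on that interval. If $G(\lambda^*)\le0$, then $\lambda^*$ attains the minimum in (7). Otherwise the objective is identically $+\infty$. ∎

### EC.1.5. Proof of Theorem 3

On $\Lambda$ we have $\lambda\ge\lambda_0$ and $\boldsymbol h(\lambda)\ge\hat{\boldsymbol\xi}$. Monotonicity of $\Psi$ gives the lower bound. By (EC.7), condition (8) is equivalent to $\boldsymbol h(\lambda_0)=\hat{\boldsymbol\xi}$, and in that case $\lambda_0$ attains the bound.

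Suppose (8), which does not depend on the deadline, fails. Take $\gamma=0$ and choose $\overline\tau$ so that $\sum_\omega\hat\xi_\omega=-N\lambda_0\theta$. This deadline exceeds $\underline\tau_\kappa$. For $\gamma=0$ we have $G(\boldsymbol y,\beta)=\beta+\sum_\omega y_\omega$, so the right-hand side of (3) is finite. However,

$$G(\lambda)=N(\lambda-\lambda_0)\theta+\sum_\omega(h_\omega(\lambda)-\hat\xi_\omega).$$

Both terms are nonnegative. The first is positive for $\lambda>\lambda_0$, and the second is positive at $\lambda_0$. Hence $\rho(\theta)=+\infty$.

If the observed profiles are nonincreasing, then every $F_{\omega j}$ has slopes in $[0,1]$. It follows that $s_{\omega\kappa}(\boldsymbol\delta)\le s_{\omega\kappa}(\boldsymbol0)+\sum_j\delta_j$, which implies (8). ∎

### EC.1.6. Proof of Theorem 4

Let $\lambda^*$ be as in EC.1.4. Both parts use the following test.

*The test.* For $\lambda$ interior to $\Lambda$, let $\boldsymbol v$ be the pair of right derivatives of $(G^+,U)$ at $\lambda$. We claim that $\lambda^*\ge\lambda$ if $\boldsymbol v$ is lexicographically negative, and $\lambda^*\le\lambda$ otherwise.

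First let $\lambda<\lambda^*$. If $G^+(\lambda)>G^+(\lambda^*)$, then $v_1<0$ by convexity. If not, then $G^+$ is constant on $[\lambda,\lambda^*]$ and $U(\lambda)>U(\lambda^*)$, so $v_1=0$ and $v_2<0$. Next let $\lambda>\lambda^*$, so that $v_1\ge0$. If $v_1=0$, then $\lambda$ minimizes $G^+$, so $U(\lambda)\ge U(\lambda^*)$ and $v_2\ge0$. This proves the claim.

Given the values and right derivatives of the $h_\omega$, a test takes $\mathcal O(N)$ operations. Indeed, $G$ and $U$ are piecewise linear in $(\boldsymbol y,\beta)$. It thus suffices to run the procedure of Lemma 1 on pairs (value, right derivative), ordered lexicographically.

*Part (i).* We test only at interior points of $J$ and retain the test point as an endpoint. Hence $J$ always has positive length and contains $\lambda^*$. The steps below are those of Algorithm 1.

*Step 1.* The hypothesis and Theorem 1 imply that every piece has $C=0$ or that $r=p>1$. By Table 1, each $\phi_{\omega k}$ consists of at most three trinomials on $\Lambda$.

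Suppose piece $k$ lies to the left of piece $l$, and let $u$ separate their intervals. For $\lambda'>\lambda$, definition (5) gives

$$\phi_{\omega k}(\lambda')-\phi_{\omega k}(\lambda)\ \ge\ -(\lambda'-\lambda)u^r\ \ge\ \phi_{\omega l}(\lambda')-\phi_{\omega l}(\lambda).$$

Each $\phi_{\omega k}$ is also nonincreasing. Lemma EC.1 therefore applies to these functions listed from right to left, followed by the constant $\underline\tau_\kappa$. It produces the $\mathcal O(M)$ breakpoints of $h_\omega$ in $\mathcal O(M)$ operations.

*Step 2.* Repeatedly test at the median of all breakpoints interior to $J$. If $n$ of them remain, a round takes $\mathcal O(N+n)$ operations and removes at least half. The total is $\mathcal O(NM+N\log(NM))=\mathcal O(NM+N\log N)$. Each later test takes $\mathcal O(N)$ operations.

*Step 3.* We apply the weighting method of Cole (1987) to a sorting network of depth $\mathcal O(\log N)$ (Ajtai et al. 1983), whose inputs are the $N$ trinomials. Replace each comparator by two consecutive gates, one for each isolated positive zero of the difference of its inputs. Assign the value $0$ to a missing zero. A gate can be settled once its zero is not interior to $J$. When both gates are settled, the order of the two inputs is fixed on $J$.

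Call an unsettled gate *active* if its predecessors are settled, and give a gate in layer $i$ the weight $4^{-i}$. At most $N$ gates are active at a time. In each round, find a weighted median of their zeros, and test there if it is interior to $J$. This takes $\mathcal O(N)$ operations and settles at least half of the active weight.

Each settled gate activates at most two gates, each with at most one quarter of its weight. The active weight therefore falls by at least one quarter per round. It starts at no more than $N$, and it is at least $N^{-\mathcal O(1)}$ while any gate is active. Hence there are $\mathcal O(\log N)$ rounds.

*Step 4.* All the quantities in (EC.2) are now trinomials on $J$. As in Step 2, remove the at most $2N$ isolated zeros of the $\Delta_i$ from the interior of $J$, using $\mathcal O(N+N\log N)$ operations. The index $i^*$ is then constant on the interior. By continuity, $U=\psi_{i^*}$ and $G=\Delta_\nu$ are single trinomials on all of $J$.

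*Step 5.* Suppose $\rho(\theta)<\infty$. Then $\lambda^*$ is the smallest minimizer of $U$ over $\{\lambda\in J\mid G(\lambda)\le0\}$. It is therefore an endpoint of $J$, an isolated zero of $G$, or the unique stationary point of a nonaffine $U$. Evaluate the objective of (7) at those of these at most five points that lie in $J$, and return the least value. If $\rho(\theta)=+\infty$, this procedure also returns $+\infty$.

*Part (ii).* If $\theta>\overline\tau$, then adding $\theta$ to the last profile in every scenario makes the delay positive almost surely. No $\alpha$ is then feasible in (2).

Let $\theta\le\overline\tau$ and $\theta'=(1+\varepsilon)\theta$, and define $\lambda^*$ and the test for the radius $\theta'$. Suppose first that $\rho(\theta')<\infty$, so $G(\lambda^*)\le0$. Since every $h_\omega\ge-\overline\tau$, we have $\lambda^*(\theta')^r\le\overline\tau$. Also, some $h_\omega(\lambda^*)$ is nonpositive, while $g_\omega(2\overline\tau)\ge\overline\tau$. Together with (EC.7), these facts give

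$$\frac{\overline\tau}{(2\overline\tau)^r}\le\lambda^*\le\frac{\overline\tau}{(\theta')^r}.$$

Bisect this interval on a logarithmic scale until the ratio of its endpoints is at most $(1+\varepsilon)^r$. A trial point that is not interior to $\Lambda$ is at most $\lambda^*$ and needs no test. The number of trials is $\mathcal O(\log(2+\varepsilon^{-1}\log(2\overline\tau/\theta)))$.

Each test takes $\mathcal O(NM)$ operations. Near an interior point of $\Lambda$, the maximizers in (5) stay bounded. The right derivative of $\phi_{\omega k}$ is therefore $-u^r$, where $u$ is the smallest maximizer. The right derivative of $h_\omega$ is the largest right derivative among the terms attaining the maximum in (6).

Let $\lambda$ be the final upper endpoint. Return $V=\Psi(\boldsymbol h(\lambda),N\lambda\theta^r)$, or $V=+\infty$ if $\lambda\notin\Lambda$. Theorem 2 gives $V\ge\rho(\theta)$. From $\lambda^*\le\lambda\le(1+\varepsilon)^r\lambda^*$ and monotonicity, we obtain

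$$V\le\Psi\big(\boldsymbol h(\lambda^*),N\lambda^*(\theta')^r\big)=\rho(\theta').$$

If $\rho(\theta')=+\infty$, then the same procedure still returns $V\ge\rho(\theta)$, and the upper bound is trivial. ∎

### EC.1.7. Proof of Proposition 2

*Construction.* Let $w_1,\dots,w_n$ be positive integers with even sum $2A$. Put

$$\kappa=2n+1,\quad\eta=\frac1{2n},\quad B=2A+2,\quad Y=B+3A+1,\quad Z=(2A+1)^2.$$

Let $\chi_i(y)$ equal $0$ for $y\le B+w_i-\eta$, equal $1$ for $y\ge B+w_i$, and be affine in between. On $[0,\infty)$, define $f_1(y)=B$ and

$$f_{2i}(y)=\min\{y,B\}+w_i\chi_i(y)\quad(1\le i\le n),$$

$$f_{2i+1}(y)=B\chi_i(y)\quad(1\le i<n),\qquad f_\kappa(y)=Z\chi_n(y).$$

The network is a single path, there is one observation, and all earliest times and lower bounds are zero. For a departure at time $t=(j-1)Y+y\ge0$, set

$$\hat z_j(t)=f_j(y^+)+(Y-y)^+.$$

This profile is nonnegative, is constant for $y\ge Y$, and needs at most six grid points. It is FIFO because $t+\hat z_j(t)=jY+f_j(y^+)+(y-Y)^+$.

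For $\boldsymbol\delta\ge\boldsymbol0$, the shifted arrival times $y_j=s_j(\boldsymbol\delta)-jY$ satisfy $y_0=0$ and

$$y_j=f_j(y_{j-1})+(y_{j-1}-Y)^++\delta_j\ge0.$$

Note that $f_j\le B+2A$ for $j\le2n$. We use three facts.

(a) *Suppose $\delta_\kappa=0$ and $\{\delta_{2i-1},\delta_{2i}\}=\{0,w_i\}$ for every $i$. Then $y_\kappa=Z$.* Indeed, induction gives $y_{2i}=B+w_i$ for every $i$.

(b) *Suppose all $\delta_j\le A+1$, and $\max\{\delta_{2i-1},\delta_{2i}\}\le w_i-\eta$ for some $i$. Then $y_\kappa=\delta_\kappa$.* To see this, note that $y_j\le Y$ for all $j\le2n$. We have $y_{2i-1}\le B+w_i-\eta$, hence $y_{2i}\le B+w_i-\eta$ and $\chi_i(y_{2i})=0$. If $\chi_l(y_{2l})=0$ and $l<n$, then $y_{2l+1}\le A+1$ and $y_{2l+2}\le B$, so $\chi_{l+1}(y_{2l+2})=0$. Thus $\chi_n(y_{2n})=0$.

(c) *For every $\boldsymbol\delta\ge\boldsymbol0$, we have $y_\kappa\le Z+\sum_j\delta_j$.* This follows from $(y_j-Y)^+\le(y_{j-1}-Y)^++\delta_j$ for $j\le2n$.

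*Part (i).* Take every $w_i=2$. Shifting the observed profiles by the $2^n$ vectors in (a) gives $2^n$ points of $\mathcal W$ with $y_\kappa=Z$. By (b), the midpoint of any two of them has $y_\kappa=0$. A concave function lying below $\xi$ can therefore equal $\xi$ at no more than one of these points.

*Part (ii).* We reduce from PARTITION (Karp 1972), which asks whether some subset of the $w_i$ sums to $A$. Set $\gamma=0$, $\theta=A$, and $\overline\tau=\kappa Y+Z-1$. The construction has polynomial size, and the delay under a shift $\boldsymbol\delta$ is $y_\kappa-Z+1$.

If a partition exists, then some vector in (a) has $\|\boldsymbol\delta\|_\circ=A$. The ambiguity set then contains a point mass with delay $1$, so $\rho(\theta)=+\infty$.

Suppose no partition exists. We claim that every $\boldsymbol\delta\ge\boldsymbol0$ with $\|\boldsymbol\delta\|_\circ\le A+\frac12$ satisfies the hypothesis of (b). Otherwise, each $i$ can be assigned to the odd or the even class so that the corresponding coordinate exceeds $w_i-\eta$. Each class then has total weight less than $A+\frac12+n\eta=A+1$. Both weights must equal $A$, which is a contradiction.

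Take any $\mathbb P\in\mathcal F_r(\theta)$ and put $\tilde\delta_j=\max_i|\tilde z_{ji}-\hat z_{ji}|$. Then $\mathbb E\|\tilde{\boldsymbol\delta}\|_\circ\le A$. By (EC.3), facts (b) and (c), and Markov's inequality,

$$\mathbb E[(\xi(\tilde{\boldsymbol z})+Z-1)^+]\le Z\,\mathbb P\big[\|\tilde{\boldsymbol\delta}\|_\circ>A+\tfrac12\big]+\mathbb E\sum_j\tilde\delta_j\le\frac{ZA}{A+\frac12}+2A=Z-1.$$

So $\alpha=Z-1$ is feasible in (2). Hence $\rho(\theta)=+\infty$ if and only if a partition exists. ∎
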